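\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}[1]{\widehat{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\gap}{\mathrm{gap}}

\title{Langevin-Informed Transfer Learning in an Aligned Basis:\\
A Short Proof of the Finite-Sample Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slow modes and the drift of a Langevin diffusion can be estimated from reweighted samples of a biased equilibrium. Kostic et al.\ (2026) bound the eigenvalue, eigenfunction and drift errors of such an estimator in Sobolev norms, through a sequence of operator perturbation arguments. We give a short proof of all three bounds. The estimator depends on the learned features only through their span, so we compute it in the basis whose slow components are exactly the true eigenfunctions. In that basis the empirical covariances are nearly diagonal, and the bounds follow from Bernstein's inequality, the min--max principle and two residual identities. The eigenvalue error turns out to be quadratic, rather than linear, in the representation error. The original statement omits smallness conditions that its proof uses, and we show that it is false without them. We need only a weaker form of those conditions.
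\end{abstract}

\section{Introduction}

The long-time behavior of a Langevin diffusion is described by the leading eigenpairs of its \textbf{infinitesimal generator}. When the diffusion mixes slowly, one samples from a biased potential instead and reweights. This is well suited to the generator, whose Dirichlet form is an equilibrium average \cite{devergne}. Langevin-Informed Transfer Learning (LITL), due to Kostic, Lounici, Halconruy, Devergne, Parrinello and Pontil \cite{litl}, learns a space of features, solves a reweighted generalized eigenvalue problem in it, and reconstructs the drift from the solution.

The main result of that paper \cite[Theorem~4.1]{litl} bounds the three resulting errors by a representation error and a sampling error. Its proof compares the resolvent with its compression to the feature space, and the compression with its empirical version. It applies a perturbation theorem for matrix pencils at both stages, and then passes through pseudoinverses to bound the generator as a map between Sobolev spaces. The estimator itself involves only three small matrices, which suggests a question:
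\begin{center}
\textit{Is there a basis in which the error can be read directly from these matrices?}
\end{center}
There is. If the feature space is close to the slow eigenspace, each slow eigenfunction is the projection of exactly one function in the feature space. These functions form what we call the \textbf{aligned basis}. They differ from the eigenfunctions by fast modes only. Fast modes are orthogonal to slow modes in every Sobolev norm of the generator, so all cross terms vanish.

\textbf{Contributions.}
\textit{(i) Proof:} We derive the three bounds from one elementary lemma about this basis. The only results quoted are the min--max principle and the two Bernstein inequalities already used in \cite{litl}.
\textit{(ii) Bounds:} The representation error enters the eigenvalue bound squared, and it need not be small compared with the resolvent eigenvalues.
\textit{(iii) Hypotheses:} We make the smallness conditions and the dependence of the constants explicit, and give examples in which the printed conditions of \cite{litl} do not suffice.

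\textbf{Paper organization.} Sec.~\ref{sec:problem} defines the estimator and Sec.~\ref{sec:method} the aligned basis. Sec.~\ref{sec:bounds} states the theorem and compares it with the original. Sec.~\ref{sec:examples} contains the examples. Earlier work is discussed in App.~\ref{app:related}, and the complete proof is in App.~\ref{app:basis} and~\ref{app:bounds}.

\section{Background and problem setup}\label{sec:problem}

\textbf{Langevin dynamics.} We work in the setting of \cite{litl}. The target law is $\pi\propto e^{-\beta U}$ on $\mathcal X\subseteq\R^d$. The generator $L=-\nabla U\cdot\nabla+\beta^{-1}\Delta$ is self-adjoint on $\mathcal L^2_\pi$, with Dirichlet form $\beta^{-1}\EE_\pi[\nabla g\cdot\nabla h]$ and discrete spectrum $0=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$. For a shift $\mu>0$, the resolvent $R=(I-L/\mu)^{-1}$ has eigenvalues $\nu_i=\mu/(\mu-\lambda_i)\in(0,1]$. The drift is tied to the generator by $Lf=-\nabla U$, where $f(x)=x$.

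We write $|\cdot|$ for the Euclidean norm, and $\norm\cdot$ and $\norm\cdot_F$ for the operator and Frobenius norms. In our own statements and proofs, $\lesssim$ hides absolute constants only.

\textbf{Sobolev norms.} For $s\in\R$ put $\norm g_s=\norm{R^{-s/2}g}_{\mathcal L^2_\pi}$, summing squares over components if $g$ is a vector field. For $s\ge0$ this is the $\mathcal W^{\mu,s}_\pi$ norm of \cite{litl}. The case $s=1$ is the energy norm, with inner product
\[
\langle g,h\rangle_1=\EE_\pi\big[gh+\nabla g\cdot\nabla h/(\mu\beta)\big].
\]
The eigenfunctions $\psi_i$ are taken orthonormal for this inner product, so $\norm{\psi_i}_0^2=\nu_i$. Fix $m\ge1$, let $P$ be the orthogonal projector onto $\mathrm{span}(\psi_0,\dots,\psi_m)$, and let $P^\perp=I-P$. Expanding in eigenfunctions shows that $P$ is orthogonal for every $\norm\cdot_s$, and that for $s\le t$,
\begin{equation}\label{eq:scale}
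\norm{Pg}_t\le\nu_m^{-(t-s)/2}\norm{Pg}_s,\qquad
\norm{P^\perp g}_s\le\nu_{m+1}^{(t-s)/2}\norm{P^\perp g}_t .
\end{equation}

\textbf{Features and samples.} Let $z=(z_0,\dots,z_m)^\top$ be features of finite energy, with Jacobian $J_z\in\R^{(m+1)\times d}$. Let $\mathcal H$ be their span and $P_{\mathcal H}$ the energy-orthogonal projector onto it. The representation error, denoted $\Err_m(\theta)$ in \cite{litl}, is
\[
\Err=\norm{P-P_{\mathcal H}}+\big\lVert(\langle z_i,z_j\rangle_1)_{i,j}-I\big\rVert,
\]
where the first norm is taken in the energy space. As in the analysis of \cite{litl}, the features are fixed, and $x_1',\dots,x_n'$ are i.i.d.\ from the biased law $\pi'\propto e^{-\beta(U+V)}$. With $w=d\pi/d\pi'\propto e^{\beta V}$, the average $\w\EE g=n^{-1}\sum_jw(x_j')g(x_j')$ has mean $\EE_\pi g$.

\textbf{The LITL estimator.} Put $\w w=\w\EE1$ and
\begin{equation}\label{eq:matrices}
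\w C=\w\EE[zz^\top],\qquad
\w S=\frac{\w\EE[J_zJ_z^\top]}{\mu\beta},\qquad
\w W=\w C+\w S,\qquad
\w\Xi=\w\EE\Big[zx^\top+\frac{J_z}{\mu\beta}\Big].
\end{equation}
Solve $\w C\w u_i=\w\nu_i\w W\w u_i$ with $\w\nu_0\ge\dots\ge\w\nu_m$ and $\w u_i^\top\w W\w u_j=\w w\,\mathbf 1_{i=j}$. The estimates are
\begin{equation}\label{eq:estimator}
\w\lambda_i=\mu(1-1/\w\nu_i),\qquad
\w\psi_i=\w u_i^\top z,\qquad
\w{\nabla U}=-\w w^{-1}\textstyle\sum_{i=0}^m\w\lambda_i\,\w\psi_i\,\w\Xi^\top\w u_i .
\end{equation}
Rescaling $w$ does not change them, so they agree with the estimates computed in \cite{litl} from the weights $e^{\beta V}$. We fix signs by $\langle\w\psi_i,\psi_i\rangle_1\ge0$. Since $\sum_i\w u_i\w u_i^\top=\w w\,\w W^{-1}$ and $\sum_i\w\nu_i^{-1}\w u_i\w u_i^\top=\w w\,\w C^{-1}$, we have
\begin{equation}\label{eq:G}
\w{\nabla U}=\w G^\top z,\qquad
\w G=\mu(\w C^{-1}-\w W^{-1})\,\w\Xi=\mu\,\w C^{-1}\w S\,\w W^{-1}\w\Xi .
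\end{equation}

\section{Proof methodology}\label{sec:method}

\textbf{Step 1. Aligning the basis.} Replace $z$ by $Az$, with $A$ invertible. Then $\w C,\w W,\w\Xi,\w u_i$ become $A\w CA^\top,A\w WA^\top,A\w\Xi,A^{-\top}\w u_i$, and the estimates \eqref{eq:estimator} stay the same. The analysis may therefore use any basis of $\mathcal H$, including one that depends on the unknown eigenfunctions. Write $\psi=(\psi_0,\dots,\psi_m)^\top$ and $N=\mathrm{diag}(\nu_0,\dots,\nu_m)$. The next lemma is proved in App.~\ref{app:basis}.

\begin{lemma}[Aligned basis]\label{lem:basis}
If $\Err\le1/2$, then $\mathcal H$ has a basis $\phi=\psi+r$ with $Pr=0$. It has the following properties.
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item $\norm{u^\top r}_s\le2\Err\norm{u^\top\psi}_s$ for all $u\in\R^{m+1}$ and $s\in[0,1]$.
\item The matrices $C=\EE_\pi[\phi\phi^\top]$ and $S=\EE_\pi[J_\phi J_\phi^\top]/(\mu\beta)$ satisfy
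\[
0\preceq C-N\preceq4\Err^2N,\qquad 0\preceq S-(I-N)\preceq4\Err^2I .
\]
\item $\phi=Az$ with $\norm A\le2$.
\end{enumerate}
\end{lemma}

\textbf{Step 2. Comparing with a diagonal problem.} By (iii), bounds on $z$ carry over to $\phi$, so the empirical matrices concentrate. By (ii), this gives
\[
\w C\approx N,\qquad \w S\approx I-N,\qquad \w W\approx I .
\]
For the eigenvalues we compare Rayleigh quotients. For the eigenvectors and the drift, we subtract the diagonal equation from the empirical one and bound what is left.

\section{Statistical bounds}\label{sec:bounds}

The assumptions on the model are those of \cite{litl}.
\begin{enumerate}[leftmargin=8ex,nosep]
\item[\textbf{(BE)}] \emph{Bounded embeddings.} For some $\tau\ge1$, all $|z_j|$ and $|\partial_kz_j|$ are at most $\tau$ almost everywhere.
\item[\textbf{(CP)}] \emph{Confining potential.} $\norm V_\infty<\infty$, and $U(x)\ge2\alpha|x|^2\mathbf 1_{\{|x|\ge R_0\}}-c$ for some $\alpha,R_0>0$ and $c\in\R$.
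\item[\textbf{(RA)}] \emph{Gradient regularity.} $\norm{\nabla U}_p<\infty$ for some $p\ge1$.
\end{enumerate}
\smallskip
Let $B=\norm w_\infty\le e^{2\beta\norm V_\infty}$, $\sigma_\pi^2=\EE_\pi|x|^2$ and $\gap_i=\min_{j\ne i}|\nu_j-\nu_i|$. Let $M$ be a tail constant of $\pi$, in the sense that
\begin{equation}\label{eq:tail}
\EE_\pi|x|^k\le k!\,\sigma_\pi^2M^{k-2}\qquad\text{for all integers }k\ge2 .
\end{equation}
For instance $M=\sigma_\pi\EE_\pi e^{|x|/\sigma_\pi}$ works, and it is finite by (CP). For $\delta\in(0,1/2]$ put $\ell=\ln(m/\delta)$ and
\[
\eps=\tau\sqrt{\frac{Bm\ell}{n}\cdot\frac{d+\beta(\mu\wedge|\lambda_m|)}{\mu\beta}},
\qquad
\sigma_n=\sigma_\pi+M\sqrt{\frac{B\ell}{n}} .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Assume {\rm(BE)}, {\rm(CP)} and
\begin{equation}\label{eq:small}
\Err\le\frac12,\qquad n\ge C_0\,B\tau^2m\ell\;\frac{d+\beta(\mu-\lambda_m)}{\mu\beta}.
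\end{equation}
With probability at least $1-\delta$, the estimates \eqref{eq:estimator} are well defined and, for all $1\le i\le m$,
\begin{align}
\frac{|\lambda_i-\w\lambda_i|}{|\lambda_i|}
&\lesssim\Big(\sqrt{\tfrac{\mu}{|\lambda_i|}}+\sqrt{\tfrac{|\lambda_i|}{\mu}}\Big)^2(\Err^2+\eps),\label{eq:evals}\\
\norm{\w\psi_i-\psi_i}_1&\lesssim\Err+\frac{\Err^2+\eps}{\gap_i}.\label{eq:efuns}
\end{align}
If {\rm(RA)} also holds, then on the same event, for all $s\in[0,1]$,
\begin{equation}\label{eq:drift}
\norm{\nabla U-\w{\nabla U}}_s\lesssim
\nu_{m+1}^{\frac{p-s}2}\norm{\nabla U}_p+\mu\,\sigma_n\,\nu_m^{-\frac{3+s}2}(\Err+\eps).
\end{equation}
\end{theorem}

\textbf{Recovering the original bounds.} Theorem~4.1 of \cite{litl} is written in terms of
\[
\eps_n(\delta)=\tau e^{2\beta\norm V_\infty}\sqrt{md\ell/(\mu\beta n)} .
\]
It has $\Err+\eps_n(\delta)$ as the last factor in \eqref{eq:evals} and \eqref{eq:drift}, and $\sigma_\pi$ in place of $\sigma_n$. Its eigenfunction bound is $\Err/\gap_i+\eps_n(\delta)/[\gap_i-3\Err]_+$. All three bounds follow from Theorem~\ref{thm:main}, because $\Err\le1$, $\gap_i\le1$ and
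\begin{equation}\label{eq:compare}
\eps\le e^{-\beta\norm V_\infty}\sqrt{1+\beta(\mu\wedge|\lambda_m|)/d}\;\eps_n(\delta),
\qquad \sigma_n=\big(1+(M/\sigma_\pi)\sqrt{B\ell/n}\big)\,\sigma_\pi .
\end{equation}
The factors in \eqref{eq:compare} go into the implied constants, which \cite{litl} leaves unspecified and which absorb such factors there too. The first is at most $\sqrt{1+\mu\beta/d}$. This is what \cite[App.~E.6]{litl} absorbs when it replaces $1+d/(\mu\beta)$ by $d/(\mu\beta)$. The second corresponds to the tail term in \cite[Prop.~E.4]{litl}. It is always at most $1+M/\sigma_\pi$, and it is at most $2$ once $n\ge B\ell(M/\sigma_\pi)^2$, the counterpart of the condition $n\gtrsim d$ in \cite{litl}.

\textbf{The smallness conditions.} In place of \eqref{eq:small}, the printed statement of \cite{litl} asks for $\beta(\mu-\lambda_m)\ge1$, which we do not need, and for
\begin{equation}\label{eq:printed}
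n\gtrsim d\vee e^{3\beta\norm V_\infty/2}\tau^2md/(\mu\beta).
\end{equation}
With these conditions alone the statement is false; see Sec.~\ref{sec:examples}. Its proof assumes more \cite[App.~E.3 and Lemma~E.7]{litl}, namely
\[
\Err_{m,n}\le\tfrac13,\qquad 6\Err+12\,\Err_{m,n}/\bar v<\nu_m .
\]
Here $\bar v=\EE_{\pi'}e^{\beta V}$, and $\Err_{m,n}$ is a deviation bound with $\Err_{m,n}^2\gtrsim e^{\beta\norm V_\infty}\tau^2m\ell\,(1+\frac d{\mu\beta})/n$. Multiply the two resulting upper bounds on $\Err_{m,n}$ and use $B\le e^{\beta\norm V_\infty}/\bar v$. This shows that the original proof requires
\[
\Err<\nu_m/6,\qquad n\gtrsim B\tau^2m\ell\,\big(1+\tfrac d{\mu\beta}\big)/\nu_m .
\]
The last fraction in \eqref{eq:small} equals $\frac d{\mu\beta}+\frac1{\nu_m}$. So, up to the value of $C_0$, condition \eqref{eq:small} is weaker than what the original proof requires.

\section{Examples}\label{sec:examples}

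The following examples explain the differences between \eqref{eq:small} and \eqref{eq:printed}. They are not used in the proof. Take $d=\beta=1$ and $U(x)=x^2/2$. Then $\lambda_j=-j$ and $\psi_j=\sqrt{\nu_j}\,h_j$, where $h_j$ are the orthonormal Hermite polynomials. All features below are smooth and compactly supported. Such functions satisfy (BE) and are dense in the energy space.

\textbf{The exponent and the logarithm.} Let $m=\mu=1$, and fix features supported in some $[-a,a]$ with $\Err$ as small as desired. Choose a smooth $V$ with $\norm V_\infty=b$, equal to $b$ on $[-a,a]$ and to $-b$ on $[a+1,\infty)$. Then
\[
q:=\pi'([-a,a])\le e^{-2b}/\pi([a+1,\infty)).
\]
For large $b$, all samples miss $[-a,a]$ with probability $(1-q)^n\ge e^{-2nq}$. In that case $\w W=0$ and the estimator does not exist. Success with probability $1-\delta$ thus requires $n\ge c\,e^{2b}\ln(1/\delta)$, with $c>0$ independent of $b$ and $\delta$. So \eqref{eq:printed} needs the exponent $2$ and a logarithmic factor.

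\textbf{The representation error.} Let $V=0$ and $m=\mu=1$, and take features close to $\psi_0$ and $\psi_k$. Then $\Err\le2$. As $n\to\infty$, $\w\lambda_1$ converges almost surely to a value close to $-k$, while $\lambda_1=-1$. Since $k$ is arbitrary, the eigenvalue bound needs a restriction on $\Err$.

\textbf{The shift.} Let $V=0$, fix any $n$ and any $m\ge n$, and take features close to $h_0,\dots,h_m$ in $H^1(\pi)$. As $\mu\to\infty$, the error $\Err$ becomes small, $\tau$ stays fixed, and $\tau^2md\ell/(\mu\beta)\to0$. But $\w C$ has rank at most $n<m+1$, so $\w\lambda_m$ is not a finite number. Hence the term $\beta(\mu-\lambda_m)$ cannot be deleted from \eqref{eq:small}.

\section{Conclusions}

In the aligned basis, LITL is a perturbed diagonal problem of size $m+1$. The representation error and the sampling error perturb the same matrices, so they can be treated in one step, and no operator estimate for the resolvent or the generator is needed.

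\textbf{Limitations.} Like the original analysis, ours treats i.i.d.\ samples that are independent of the features. The third example shows that the term $\beta\mu$ in \eqref{eq:small} is needed. We have not determined whether the term $\beta|\lambda_m|$ there is needed, or whether the square-root factor in the first inequality of \eqref{eq:compare} can be removed.

\begin{thebibliography}{99}\small
\bibitem{banerjee} U.~Banerjee and J.~E. Osborn. Estimation of the effect of numerical integration in finite element eigenvalue approximation. \emph{Numer. Math.}, 56:735--762, 1990.
\bibitem{cabannes} V.~Cabannes and F.~Bach. The Galerkin method beats graph-based approaches for spectral algorithms. \emph{AISTATS}, 2024. arXiv:2306.00742.
\bibitem{chorowski} J.~Chorowski and M.~Trabs. Spectral estimation for diffusions with random sampling times. \emph{Stochastic Process. Appl.}, 126, 2016. arXiv:1503.00466.
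\bibitem{cohen} A.~Cohen, M.~A. Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13, 2013. arXiv:1111.4422.
\bibitem{davis} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.
\bibitem{devergne} T.~Devergne, V.~R. Kostic, M.~Parrinello, and M.~Pontil. From biased to unbiased dynamics: an infinitesimal generator approach. \emph{NeurIPS}, 2024. arXiv:2406.09028.
\bibitem{knyazev} A.~V. Knyazev and M.~E. Argentati. Rayleigh--Ritz majorization error bounds with applications to FEM. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010. arXiv:math/0701784.
\bibitem{kostic} V.~R. Kostic, K.~Lounici, H.~Halconruy, T.~Devergne, and M.~Pontil. Learning the infinitesimal generator of stochastic diffusion processes. \emph{NeurIPS}, 2024.
\bibitem{litl} V.~R. Kostic, K.~Lounici, H.~Halconruy, T.~Devergne, M.~Parrinello, and M.~Pontil. Langevin-informed transfer learning: replacing target samples by black-box feedback. arXiv:2610.01522, 2026.
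\bibitem{pinelis} I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30:143--148, 1986.
\bibitem{stewart} G.~W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem{strang} G.~Strang and G.~J. Fix. \emph{An Analysis of the Finite Element Method}. Prentice-Hall, 1973.
\bibitem{tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.
\bibitem{webber} R.~J. Webber, E.~H. Thiede, D.~Dow, A.~R. Dinner, and J.~Weare. Error bounds for dynamical spectral estimation. \emph{SIAM J. Math. Data Sci.}, 3, 2021. arXiv:2005.02248.
\end{thebibliography}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\noindent App.~\ref{app:related} records the origin of the ideas we use. App.~\ref{app:basis} proves Lemma~\ref{lem:basis}, and App.~\ref{app:bounds} proves Theorem~\ref{thm:main}.

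\section{Related work and positioning}\label{app:related}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Step}&\textbf{Proof in \cite[App.~E]{litl}}&\textbf{This proof}\\
\midrule
Basis&Learned features, whitened&Aligned basis\\
Concentration&Two Bernstein inequalities&The same two\\
Resolvent&Two-stage operator bound&Not needed\\
Eigenpairs&Pencil perturbation theorem, applied twice&Min--max and identity \eqref{eq:res1}\\
Generator&Pseudoinverse perturbation between Sobolev spaces&Not needed\\
Drift&Deduced from the generator bound&Identity \eqref{eq:res2}\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:compare}
\end{table}

\paragraph{Generator learning.} The closest work is \cite{litl}, which contains the only earlier proof of these bounds known to us; see Table~\ref{tab:compare}. The estimator, the assumptions, the form of the bounds, the choice of concentration inequalities and the estimate of the truncation error all come from there. That paper builds on resolvent learning in the energy norm \cite{kostic} and its extension to biased data \cite{devergne}. Sampled Galerkin methods are also analyzed in \cite{cabannes}, through an operator-norm bound on the inverse, and in \cite{webber} for transfer operators. Chorowski and Trabs \cite{chorowski} control a sampled generalized eigenproblem by residuals.

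\paragraph{Rayleigh--Ritz theory and quadrature.} Our tools are classical. Writing a nearby subspace as a graph over an invariant subspace, and bounding an eigenvector error by a residual divided by a gap, are standard devices \cite{davis,stewart}. The quadratic accuracy of exact Ritz values is also well known; see \cite[Sec.~2.7]{knyazev} and its references. We treat empirical averages as finite element analysis treats quadrature \cite{strang,banerjee}, and \eqref{eq:res2} is in the spirit of Strang's lemma. Relative concentration of a Gram matrix is the basis of stable random least squares \cite{cohen}. What we add is the observation that the graph basis controls all the Sobolev norms at once, which reduces the whole LITL theorem to a matrix computation.

\section{The aligned basis}\label{app:basis}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
The Gram matrix of $z$ is at least $I/2$, so $\dim\mathcal H=m+1$. For $g\in\mathcal H$,
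\[
\norm{P^\perp g}_1=\norm{(P_{\mathcal H}-P)g}_1\le\Err\norm g_1\le\Err\norm{Pg}_1+\tfrac12\norm{P^\perp g}_1,
\]
so $\norm{P^\perp g}_1\le2\Err\norm{Pg}_1$. Thus $P$ is injective on $\mathcal H$, and it maps $\mathcal H$ onto its own range, which has the same dimension. Let $\phi_j\in\mathcal H$ be the preimage of $\psi_j$. Taking $g=u^\top\phi$ and using \eqref{eq:scale} twice gives (i):
\[
\norm{u^\top r}_s\le\nu_{m+1}^{(1-s)/2}\norm{u^\top r}_1\le2\Err\,\nu_m^{(1-s)/2}\norm{u^\top\psi}_1\le2\Err\norm{u^\top\psi}_s .
\]
Since $u^\top r$ is orthogonal to $u^\top\psi$ for both $s=0$ and $s=1$,
\[
u^\top(C-N)u=\norm{u^\top r}_0^2,\qquad
u^\top\big(S-(I-N)\big)u=\norm{u^\top r}_1^2-\norm{u^\top r}_0^2 .
\]
Together with (i), this gives (ii). Finally, (iii) follows from $\frac12|A^\top u|^2\le\norm{u^\top\phi}_1^2\le(1+4\Err^2)|u|^2\le2|u|^2$.
\end{proof}

\section{Statistical bounds}\label{app:bounds}

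From now on the matrices in \eqref{eq:matrices} and \eqref{eq:G} are formed with $\phi$ in place of $z$. Put
\[
\gamma=\frac d{\mu\beta},\qquad \rho=\tau\sqrt{\frac{Bm\ell}n},\qquad
\eta=\Err^2+\rho\sqrt\gamma,\qquad \eta_i=\eta+(1-\nu_i)\rho .
\]
The condition on $n$ in \eqref{eq:small} reads $\rho^2(\gamma+1/\nu_m)\le1/C_0$. Since $(1-\nu_m)^2\le1\wedge(|\lambda_m|/\mu)$, we have
\begin{equation}\label{eq:eta}
\eta_i\le\eta_m\lesssim\Err^2+\eps\lesssim1\qquad(i\le m).
\end{equation}
No implied constant below depends on $C_0$.

\subsection{Preliminaries: concentration}

We use the following published inequalities.

\begin{proposition}[Bernstein inequalities]\label{prop:bernstein}
Let $\bar X$ be the average of $n$ independent copies of a centered random variable $X$. Then $\PP(\norm{\bar X}\ge t)\le2q\exp\big(-nt^2/(2v+2at)\big)$ for all $t>0$, in each of the following cases.
\begin{enumerate}[label={\rm(\alph*)},nosep]
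\item $X$ is a symmetric $q\times q$ matrix with $\norm X\le a$ and $\norm{\EE X^2}\le v$ \cite[Theorem~6.1.1]{tropp}.
\item $X$ lies in a separable Hilbert space, $q=1$, and $\EE\norm X^k\le\frac12k!\,va^{k-2}$ for all integers $k\ge2$ \cite{pinelis}.
\end{enumerate}
\end{proposition}

For $q\le m+1$ this gives $\norm{\bar X}\lesssim\sqrt{v\ell/n}+a\ell/n$ with probability at least $1-\delta/5$.

\begin{lemma}\label{lem:conc}
Under {\rm(BE)}, {\rm(CP)} and \eqref{eq:small}, with probability at least $1-\delta$,
\begin{gather*}
|\w w-1|\lesssim\rho,\qquad
\norm{\w C-C}\lesssim\rho,\qquad
\norm{N^{-1/2}(\w C-C)N^{-1/2}}\lesssim\rho/\sqrt{\nu_m},\\
\norm{\w S-S}\lesssim\rho\sqrt\gamma,\qquad
\norm{\w\Xi-\EE\w\Xi}_F\lesssim\rho(\sigma_n+\gamma).
\end{gather*}
\end{lemma}

\begin{proof}
By (BE) and Lemma~\ref{lem:basis}(iii), $|\phi|\le3\tau\sqrt m$ and $\norm{J_\phi}_F\le3\tau\sqrt{md}$. So each of the first four bounds concerns an average of matrices $0\preceq Y\preceq aI$, where $a=9B\tau^2m\kappa$ and $\kappa=1,\,1,\,1/\nu_m,\,\gamma$ respectively. In each case $\EE Y\preceq2I$ by Lemma~\ref{lem:basis}(ii). Hence $\norm{Y-\EE Y}\le a$ and $\EE(Y-\EE Y)^2\preceq a\,\EE Y\preceq2aI$. Part (a) gives a deviation $\lesssim\rho\sqrt\kappa+\rho^2\kappa\lesssim\rho\sqrt\kappa$.

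The summand $Y$ of $\w\Xi$ satisfies $\norm Y_F\le3\tau\sqrt m\,w(x)(|x|+\gamma)$. Using $w^k\le B^{k-1}w$ and \eqref{eq:tail},
\[
\EE\norm{Y-\EE Y}_F^k\le2^k\,\EE\norm Y_F^k
\le k!\,(12\tau\sqrt m)^kB^{k-1}(\sigma_\pi^2+\gamma^2)(M+\gamma)^{k-2}.
\]
Part (b) gives a deviation $\lesssim\rho(\sigma_\pi+\gamma)+\rho(M+\gamma)\sqrt{B\ell/n}\lesssim\rho(\sigma_n+\gamma)$, since $B\ell\le n$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the event of Lemma~\ref{lem:conc}; the rest of the argument is deterministic. Put $\widetilde C=N^{-1/2}\w CN^{-1/2}$. Combining the lemma with Lemma~\ref{lem:basis}(ii) gives
\begin{equation}\label{eq:diag}
\norm{\w S-(I-N)}\lesssim\eta,\qquad
\norm{\w W-I}\lesssim\eta+\rho,\qquad
\norm{\widetilde C-I}\lesssim\Err^2+\rho/\sqrt{\nu_m}.
\end{equation}
Moreover $C\succeq N$ and $I\preceq C+S\preceq2I$. So, for $C_0$ large enough,
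\begin{equation}\label{eq:stable}
\widetilde C\succeq\tfrac12I,\qquad \tfrac12I\preceq\w W\preceq3I .
\end{equation}
In particular, the estimates are well defined.

\paragraph{Eigenvalues.} The numbers $1-\w\nu_i$ are the min--max values of $\w Q(u)=u^\top\w Su/u^\top\w Wu$. The numbers $1-\nu_i$ are those of $Q(u)=u^\top(I-N)u/|u|^2\in[0,1]$. By \eqref{eq:diag} and \eqref{eq:stable}, there is an absolute constant $c_1$ such that
\[
(1-c_1\rho)\,Q-c_1\eta\le\w Q\le(1+c_1\rho)\,Q+c_1\eta .
\]
For $C_0$ large enough, $c_1\rho\le1$, and the min--max principle gives
\begin{equation}\label{eq:nu}
|\w\nu_i-\nu_i|\lesssim\eta_i .
\end{equation}
By \eqref{eq:stable}, $u^\top\w Cu/u^\top\w Wu\ge u^\top Nu/(6|u|^2)$, so the same principle gives $\w\nu_i\ge\nu_i/6$. Hence
\[
\frac{|\w\lambda_i-\lambda_i|}{|\lambda_i|}
=\frac{\mu\,|\w\nu_i-\nu_i|}{|\lambda_i|\,\nu_i\w\nu_i}
\lesssim\frac{\mu\,\eta_i}{|\lambda_i|\,\nu_i^2}
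=\frac{(\mu+|\lambda_i|)^2}{\mu|\lambda_i|}\,\eta_i .
\]
With \eqref{eq:eta}, this proves \eqref{eq:evals}.

\paragraph{Eigenfunctions.} Write $\w u_i=tu$ with $t>0$ and $|u|=1$. The sign convention says that the coordinate $u_i$ is nonnegative. Since $\w Su=(1-\w\nu_i)\w Wu$,
\begin{equation}\label{eq:res1}
(\nu_iI-N)u=(I-N-\w S)u+(\nu_i-\w\nu_i)\w Wu+(1-\nu_i)(\w W-I)u .
\end{equation}
The right side has norm $\lesssim\eta_i$ by \eqref{eq:diag}--\eqref{eq:nu}. The left side has norm at least $\gap_i\sqrt{1-u_i^2}$. So, with $e_i$ the $i$th coordinate vector,
\[
|u-e_i|=\sqrt{2(1-u_i)}\le\sqrt{2(1-u_i^2)}\lesssim\eta_i/\gap_i .
\]
Next, $t^2=\w w/u^\top\w Wu$, so $|t-1|\lesssim\eta+\rho\lesssim1$. Since $i\ge1$, we have $\gap_i\le\nu_0-\nu_i=1-\nu_i$, and therefore $\eta+\rho\le\eta_i/\gap_i$. By Lemma~\ref{lem:basis}(i),
\[
\norm{\w\psi_i-\psi_i}_1\le|tu-e_i|+t\norm{u^\top r}_1\lesssim\eta_i/\gap_i+\Err .
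\]
With \eqref{eq:eta}, this proves \eqref{eq:efuns}.

\paragraph{Drift.} Recall that $f(x)=x$, and let $\Xi=(\langle\psi_j,f_k\rangle_1)_{j,k}$, so that $Pf=\Xi^\top\psi$. Then $P\nabla U=-LPf=G^\top\psi$, where
\begin{equation}\label{eq:trueG}
NG=\mu(I-N)\Xi,\qquad
\norm{N^{1/2}G}_F=\norm{LPf}_0\le|\lambda_m|\,\sigma_\pi=\mu\sigma_\pi\frac{1-\nu_m}{\nu_m}.
\end{equation}
By \eqref{eq:G}, the empirical version of this equation is $\w C\w G=\mu\w SY$, with $Y=\w W^{-1}\w\Xi$.

We first compare the right-hand sides. Put $F=\sigma_n+\norm f_1$. Then $\norm\Xi_F\le F$, and $\sqrt\gamma\le F$ because $\norm f_1^2=\sigma_\pi^2+\gamma$. The matrix $\EE\w\Xi-\Xi=(\langle r_j,f_k\rangle_1)_{j,k}$ has Frobenius norm at most $2\Err F$, by Lemma~\ref{lem:basis}(i) applied to each column. So Lemma~\ref{lem:conc}, \eqref{eq:diag} and \eqref{eq:stable} give
\[
\norm{Y-\Xi}_F=\norm{\w W^{-1}\big(\w\Xi-\Xi-(\w W-I)\Xi\big)}_F\lesssim(\Err+\eta+\rho)F .
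\]
In particular $\norm Y_F\lesssim F$, and the difference
\[
D=\w SY-(I-N)\Xi=\big(\w S-(I-N)\big)Y+(I-N)(Y-\Xi)
\]
satisfies $\norm D_F\lesssim(\Err+\eta_m)F$.

Subtracting the equation for $G$ from the one for $\w G$ gives
\begin{equation}\label{eq:res2}
\widetilde C\,N^{1/2}(\w G-G)=\mu N^{-1/2}D-(\widetilde C-I)N^{1/2}G .
\end{equation}
By \eqref{eq:diag}, \eqref{eq:stable} and \eqref{eq:trueG}, it follows that
\[
\norm{N^{1/2}(\w G-G)}_F\lesssim\mu(\Err+\eta_m)\big(\nu_m^{-1/2}F+\nu_m^{-3/2}\sigma_\pi\big).
\]
Now $\w{\nabla U}-P\nabla U=(\w G-G)^\top\phi+G^\top r$, and $\norm{u^\top\psi}_s\le\nu_m^{-s/2}|N^{1/2}u|$ for every $u$ by \eqref{eq:scale}. Lemma~\ref{lem:basis}(i) therefore yields
\begin{align}
\norm{\w{\nabla U}-P\nabla U}_s
&\le2\nu_m^{-s/2}\big(\norm{N^{1/2}(\w G-G)}_F+\Err\norm{N^{1/2}G}_F\big)\notag\\
&\lesssim\mu(\Err+\eps)\big(\nu_m^{-(1+s)/2}F+\nu_m^{-(3+s)/2}\sigma_\pi\big).\label{eq:projected}
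\end{align}

It remains to bound $F$. Since $R^{-1}f=f+\nabla U/\mu$, the inequalities \eqref{eq:scale} give
\[
F\le\sigma_n+\norm{Pf}_1+\norm{P^\perp(f+\nabla U/\mu)}_{-1}
\le3\nu_m^{-1/2}\sigma_n+\mu^{-1}\nu_{m+1}^{(p+1)/2}\norm{\nabla U}_p .
\]
Insert this in \eqref{eq:projected}. The first term contributes $\lesssim\mu\sigma_n\nu_m^{-(3+s)/2}(\Err+\eps)$. The second contributes $\lesssim\nu_{m+1}^{(p-s)/2}\norm{\nabla U}_p$, because $\nu_{m+1}\le\nu_m$ and $\Err+\eps\lesssim1$. Adding the truncation error $\norm{P^\perp\nabla U}_s\le\nu_{m+1}^{(p-s)/2}\norm{\nabla U}_p$ from \eqref{eq:scale} proves \eqref{eq:drift}. \qed

\end{document}
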